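# SHARP BOUNDS FOR THE DELAY OF SUPERLINEAR CONVERGENCE IN SEQUENTIAL QUADRATIC SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP-type method for nonlinear second-order cone programming with bounded, uniformly positive definite matrices and step sizes at most one. We assume Lipschitz second derivatives, nondegeneracy, strict complementarity and the weak second-order sufficient condition. If the Hessian of the Lagrangian is not positive definite on the critical subspace, superlinear convergence cannot begin at once from all nearby starting points, whatever matrices are used. We determine the worst-case delay under the best choice of matrices. It is governed by the largest and smallest ratios, $\kappa\ge1$ and $\tau$, of the sigma term to the full second-order form. For fixed $\tau$ and large $\kappa$, the delay is $2\kappa+O(\ln\kappa)$ iterations if $1/2\le\tau<1$, and $\ln\kappa/\ln(1/\tau-1)+O(1)$ if $0<\tau<1/2$. If the iterates must stay in the initial level set of the exact $l_1$-penalty function, the second count rises to at least $\pi\sqrt{\kappa/(8-16\tau)}-O(1)$. This bound is attained up to $O(1)$ when the constraint functions are affine.

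**Keywords:** nonlinear second-order cone programming; SQP-type method; sigma term; superlinear convergence; lower bound

**MSC 2020:** 90C22, 90C31, 90C55

## 1. INTRODUCTION

We split a vector as $z=(z_{(1)};\bar z)$, with first entry $z_{(1)}$, and put $\varphi(z)=z_{(1)}-\|\bar z\|$. For a scalar, $\varphi(z)=z$. The second-order cone in $\mathbb R^{m_i}$ is $\mathcal K_i=\{z\mid\varphi(z)\ge0\}$. We consider the nonlinear second-order cone programming problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } h(x)=0,\quad g_i(x)\in\mathcal K_i,\quad i=1,\dots,l. \tag{1.1}$$

The SQP-type method of Kato and Fukushima [9] chooses a positive definite matrix $B_k$ and computes the solution $d_k$ of the convex subproblem

$$\begin{aligned}\min_{d\in\mathbb R^n}\ &\nabla f(x_k)^\top d+\tfrac12d^\top B_kd\\ \text{s.t. }&h(x_k)+Dh(x_k)d=0,\quad g_i(x_k)+Dg_i(x_k)d\in\mathcal K_i,\quad i=1,\dots,l.\end{aligned} \tag{1.2}$$

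It then sets $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k\in(0,1]$ comes from a line search on the $l_1$-penalty function.

Let $W$ be the Hessian of the Lagrangian at a solution $x^*$. Let $\Sigma$ be the sigma term, which represents the curvature of the cones, and let $P$ be the orthogonal projector onto the critical subspace $T$. The weak second-order sufficient condition asks only that $W+\Sigma$ be positive definite on $T$.

Fast local convergence with exact Hessians is proved in [9], [12], [13]; see [6] for the semidefinite case. Zhao, Fu and Chen [14] remove the assumption that $W$ is positive definite. Under nondegeneracy, strict complementarity and the weak second-order condition, they show that a convergent sequence with unit steps converges superlinearly if a condition of Boggs–Tolle–Wang type [1] holds. For bounded matrices their condition reads

$$\|P(B_k-W)d_k\|=o(\|d_k\|). \tag{1.3}$$

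On the negative side, Diehl, Jarre and Vogelbusch [4] give an example in which bounded positive semidefinite matrices yield only linear convergence. Linear rates of related methods are described by eigenvalues in [11]. Faster methods are obtained by extrapolating the iterates [5] or, for linear cone programs, by changing the subproblem [10].

These results do not say how soon superlinear convergence can begin. In nonlinear programming it can begin at once: near a regular solution, one step with the Hessian of an augmented Lagrangian squares the error. We ask whether the theorem of [14] can be improved to a statement of this kind. We call the number of iterations that must be spent, from the worst starting points arbitrarily close to $x^*$ and with the best matrices, the *delay* $N$. We write $N_\Theta$ for the delay when the penalty function may not exceed its initial value.

Let $\kappa$ and $\tau$ be the maximum and the minimum of $v^\top\Sigma v/v^\top(W+\Sigma)v$ on $T\setminus\{0\}$. The case $\kappa\ge1$ is the one in which $W$ is not positive definite on $T$. Under the regularity assumptions above and with Lipschitz second derivatives, we obtain the following counts for fixed $\tau<1$ and large $\kappa$.

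| | $N$ | $N_\Theta$ |
|---|---|---|
| $1/2\le\tau<1$ | $2\kappa+O(\ln\kappa)$ | $2\kappa+O(\ln\kappa)$ |
| $0<\tau<1/2$ | $\ln\kappa/\ln(1/\tau-1)+O(1)$ | $\pi\sqrt{\kappa/(8-16\tau)}+O(1)$ |
| $\tau=0$ | $2$ | $\pi\sqrt{\kappa/8}+O(1)$ |

The upper bounds in the last column require affine constraint functions, and the other bounds do not. All bounds are explicit and independent of the dimension. For $\tau\ge1$ the delay is infinite, which is the obstruction behind the example in [4]. To our knowledge, the finite delays, their change of order at $\tau=1/2$ and the cost of the line search have not been determined before.

Section 2 contains the notation and the assumptions. Section 3 gives a sensitivity result for (1.2) that identifies the steps available to the method. The bounds are proved in Section 4 and discussed in Section 5. One computation is deferred to the appendix.

## 2. NOTATIONS AND PRELIMINARIES

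Let $x^*$ be a KKT point of (1.1), with multiplier $(\lambda^*,\mu^*)$ for the Lagrangian $L=f-\lambda^\top h-\sum_i\mu_i^\top g_i$. Put $W=\nabla^2_{xx}L(x^*,\lambda^*,\mu^*)$, $e=x-x^*$ and $e_k=x_k-x^*$. Define

$$I_1=\{i\mid g_i(x^*)=0\},\qquad I_2=\{i\mid g_i(x^*)\ne0,\ \varphi(g_i(x^*))=0\}.$$

We use the standard reduction of the active constraints [2], [3]. Let $G=(h;g_1;\dots;g_l)$. For $\zeta=(\zeta_0;\zeta_1;\dots;\zeta_l)$ near $G(x^*)$, put

$$\Phi(\zeta)=\big(\zeta_0;\ \zeta_i,\ i\in I_1;\ \varphi(\zeta_i),\ i\in I_2\big).$$

This map is smooth. Let $c=\Phi\circ G$, $J=Dc(x^*)$ and $T=\operatorname{Ker}J$, and let $P$ be the orthogonal projector onto $T$. Set

$$\Sigma=-\sum_{i\in I_2}(\mu_i^*)_{(1)}Dg_i(x^*)^\top\nabla^2\varphi(g_i(x^*))Dg_i(x^*),\qquad M=W+\Sigma.$$

Since $\varphi$ is concave, $\Sigma\succeq0$. On $T$, its quadratic form equals the sigma term used in [14].

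**Assumptions (A)**

(A1) The functions $f,h,g_i$ have Lipschitz second derivatives near the KKT point $x^*$.

(A2) Nondegeneracy: $J$ has full row rank.

(A3) Strict complementarity: $g_i(x^*)+\mu_i^*\in\operatorname{int}(\mathcal K_i)$ for all $i$.

(A4) Weak second-order sufficiency: $T\ne\{0\}$, and $v^\top Mv>0$ for all $v\in T\setminus\{0\}$.

For $\nu=(\lambda;\nu_i,\ i\in I_1\cup I_2)$ we have $D\Phi(\zeta)^\top\nu=(\lambda;\mu)$, where

$$\mu_i=\nu_i\ \ (i\in I_1),\qquad \mu_i=\nu_i\big(1;-\bar\zeta_i/\|\bar\zeta_i\|\big)\ \ (i\in I_2),\qquad \mu_i=0\ \text{ otherwise}. \tag{2.1}$$

By (A3), $(\lambda^*;\mu^*)=D\Phi(G(x^*))^\top\nu^*$, where $\nu_i^*=\mu_i^*\in\operatorname{int}(\mathcal K_i)$ for $i\in I_1$ and $\nu_i^*=(\mu_i^*)_{(1)}>0$ for $i\in I_2$. The function $f-\nu^{*\top}c$ therefore has zero gradient and Hessian $M$ at $x^*$.

On $T$ we use the inner product $\langle v,w\rangle=v^\top Mw$. Its norm is denoted by $|\cdot|$ and is extended to any norm on $\mathbb R^n$. Put

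$$\kappa=\max_{v\in T,\ |v|=1}v^\top\Sigma v,\qquad \tau=\min_{v\in T,\ |v|=1}v^\top\Sigma v. \tag{2.2}$$

Let $\hat v$ attain the maximum and let $u$ attain the minimum. They are eigenvectors of the form $\Sigma$ with respect to this inner product. Note that $\tau<1$ if and only if $v^\top Wv>0$ for some $v\in T$. Likewise, $\tau<1/2$ if and only if $v^\top Wv>v^\top\Sigma v$ for some $v\in T$.

Fix $\sigma$ larger than $\|\lambda^*\|_\infty$ and all $(\mu_i^*)_{(1)}$. The exact $l_1$-penalty function is

$$\Theta(x)=f(x)+\sigma\|h(x)\|_1+\sigma\sum_{i=1}^l\max\{0,-\varphi(g_i(x))\}.$$

**Proposition 2.1.** *Under Assumptions (A), there is a continuous, positively homogeneous function $\chi$, positive away from the origin, such that*

$$\Theta(x)-f(x^*)=\tfrac12e^\top Me+\chi(c(x))+O(\|e\|^3). \tag{2.3}$$

*Proof.* Near $x^*$ the inactive cones do not contribute to $\Theta$. Hence $\Theta-(f-\nu^{*\top}c)=\chi\circ c$, where $\chi$ is a sum over the blocks $z$ of $c$. The equality block contributes $\lambda^{*\top}z+\sigma\|z\|_1$, and a block in $I_2$ contributes $\nu_i^*z+\sigma\max\{0,-z\}$. A block in $I_1$ contributes

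$$\mu_i^{*\top}z+\sigma\max\{0,-\varphi(z)\}\ge(\mu_i^*)_{(1)}\varphi(z)+\sigma\max\{0,-\varphi(z)\}+\varphi(\mu_i^*)\|\bar z\|.$$

Each contribution is positive for $z\neq0$. Taylor expansion of $f-\nu^{*\top}c$ gives (2.3). □

## 3. SENSITIVITY RESULT FOR THE SUBPROBLEM

For a symmetric positive definite $B$ and $v\in\mathbb R^n$, let $E(B)v$ be the unique vector $v'\in T$ satisfying

$$P\big(Mv+(\Sigma+B)(v'-v)\big)=0. \tag{3.1}$$

The matrix $E(B)$ depends continuously on $B$. For $v,v'\in T$, define

$$\Gamma(v,v')=\langle v,v'-v\rangle+(v'-v)^\top\Sigma(v'-v).$$

**Theorem 3.1.** *Under Assumptions (A), the following statements hold.*

(1) *Let $0<\delta\le\beta$. There are a constant $C$ and a neighborhood of $x^*$ such that, for all $x$ in this neighborhood and all $\delta I\preceq B\preceq\beta I$, subproblem (1.2) with data $x,B$ has a unique solution $d$. It satisfies $\Phi(G(x)+DG(x)d)=0$ and*

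$$\|e+d-E(B)e\|\le C\|e\|^2. \tag{3.2}$$

(2) *Let $v\in T$, $B\succ0$, $\alpha\in[0,1]$ and $v'=v+\alpha(E(B)v-v)$. Then $v'\in T$, and either $v'=v$ or $\Gamma(v,v')<0$.*

(3) *Let $v\in\mathbb R^n$ and $v'\in T$. Suppose that either $v\notin T$, or $v\in T$ and $\Gamma(v,v')<0$. Then on a neighborhood of $(v,v')$ in $\mathbb R^n\times T$ there is a continuous family of positive definite matrices $B(\xi,\xi')$ with $E(B(\xi,\xi'))\xi=\xi'$.*

**Remark 3.1.** Statement (1) is a version of the sensitivity theorem of [14] that is uniform in $B$. By (2) and (3), the inequality $\Gamma<0$ describes exactly the nonzero first-order steps in $T$ that some positive definite matrix can produce.

*Proof of Theorem 3.1.* We treat the three statements in turn.

*Part 1.* With $\zeta=G(x)+DG(x)d$, consider the system

$$\nabla f(x)+Bd-DG(x)^\top D\Phi(\zeta)^\top\nu=0,\qquad\Phi(\zeta)=0. \tag{3.3}$$

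For every $B$, it is solved by $(d,\nu,x)=(0,\nu^*,x^*)$. Its left-hand sides have Lipschitz derivatives, and its linearization at this point is

$$Me+(\Sigma+B)d-J^\top(\nu-\nu^*)=0,\qquad J(e+d)=0. \tag{3.4}$$

Since $\Sigma+B\succ0$ and $J$ has full row rank, (3.4) is nonsingular in $(d,\nu)$. The set $\{B\mid\delta I\preceq B\preceq\beta I\}$ is compact. The implicit function theorem and a finite covering thus give a solution of (3.3) with $\|d\|+\|\nu-\nu^*\|=O(\|e\|)$, uniformly in $B$.

This solution satisfies (3.4) up to $O(\|e\|^2)$, so it differs from the solution of (3.4) by $O(\|e\|^2)$. Eliminating $\nu$ from (3.4) gives (3.1), and (3.2) follows.

Because $\Phi(\zeta)=0$ and the inactive blocks of $\zeta$ remain interior, $d$ is feasible. For $\nu$ near $\nu^*$, the vectors $\mu_i$ in (2.1) belong to $\mathcal K_i$ and are orthogonal to $\zeta_i$. Hence $d$ is a KKT point of the strictly convex problem (1.2), and is its unique solution.

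*Part 2.* Put $w=E(B)v-v\in T$. Multiplying (3.1) by $w^\top$ gives $\langle v,w\rangle+w^\top\Sigma w=-w^\top Bw$. Since $\alpha^2\le\alpha$, we obtain $\Gamma(v,v')\le-\alpha w^\top Bw$, which is negative unless $\alpha w=0$.

*Part 3.* Put $w=\xi'-\xi$ and $b=-P(M\xi+\Sigma w)+\eta(I-P)w$, where $\eta$ is a constant. At $(\xi,\xi')=(v,v')$,

$$b^\top w=-(Pw)^\top(Mv+\Sigma w)+\eta\|(I-P)v\|^2.$$

If $v\in T$, this equals $-\Gamma(v,v')>0$. If $v\notin T$, it is positive for large $\eta$. Hence $b^\top w>0$ near $(v,v')$, and the BFGS update of the identity,

$$B(\xi,\xi')=I-\frac{ww^\top}{w^\top w}+\frac{bb^\top}{b^\top w},$$

is continuous and positive definite there. It maps $w$ to $b$, which gives (3.1). □

## 4. THE DELAY OF SUPERLINEAR CONVERGENCE

A *run with bounds* $0<\delta\le\beta$ is a sequence $x_{k+1}=x_k+\alpha_kd_k$ in which $\alpha_k\in(0,1]$, $d_k$ solves (1.2), and $\delta I\preceq B_k\preceq\beta I$. The choice of $B_k$ and $\alpha_k$ is otherwise free and may use full knowledge of the problem and its solution.

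The *delay* $N$ is the least $k\ge1$ with the following property: for some bounds $\delta,\beta$, one can assign a run to every $x_0$ near $x^*$ so that

$$\|x_k-x^*\|=o(\|x_0-x^*\|)\quad\text{as }x_0\to x^*.$$

If there is no such $k$, then $N=\infty$. We define $N_\Theta$ in the same way, with the additional requirement that $\Theta(x_j)\le\Theta(x_0)$ for $j\le k$. Monotone line searches on $\Theta$ meet this requirement, and so do nonmonotone ones of the type in [7]. Clearly $N\le N_\Theta$.

For $\tau<1/2$ and $\kappa\ge1$, put

$$\gamma=1-2\tau,\qquad \omega=2\arctan\sqrt{\frac{\gamma}{2\kappa-1}},\qquad q=\frac1\tau-1\ \ (\text{if }\tau>0).$$

Our main result is the following.

**Theorem 4.1.** *Let Assumptions (A) hold and let $\kappa\ge1$.*

(1) *If $\tau\ge1$, then $N=\infty$.*

(2) *If $1/2\le\tau<1$, then*
$$2\kappa-1\le N\le2\kappa+\tfrac12\ln\kappa+3.$$
*If $h$ and all $g_i$ are affine, the same bounds hold for $N_\Theta$.*

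(3) *If $\tau=0$, then $N=2$. If $0<\tau<1/2$, then*
$$\frac{\ln(2\gamma^2\kappa)}{\ln q}\le N\le\frac{\ln(3\kappa)}{\ln q}+3.$$

(4) *If $0\le\tau<1/2$, then $N_\Theta\ge\dfrac{\pi}{2\omega}-\dfrac2\gamma$. If $h$ and all $g_i$ are affine, then also $N_\Theta\le\dfrac\pi{2\omega}+2$.*

For fixed $\tau<1/2$ we have $\pi/(2\omega)=\pi\sqrt{\kappa/(8\gamma)}+O(1)$, which gives the table in Section 1. Theorem 4.1 follows from two more precise statements. The first bounds the error at each iteration of the delay.

**Theorem 4.2.** *Let Assumptions (A) hold and let $\kappa\ge1$. Fix $k\ge1$ and bounds $\delta,\beta$. Take any sequence of runs with these bounds whose starting points satisfy $c(x_0)=0$, $x_0\to x^*$ and $e_0/|e_0|\to\hat v$. Let $\varrho_k$ be the lower limit of $|e_k|/|e_0|$ along this sequence. Then $\varrho_k>0$ if $k=1$ or $\tau\ge1$. Moreover,*

$$\varrho_k\ge\frac{2\kappa-1-k}{2\kappa-1+k}\qquad\text{if }\tau\ge\tfrac12, \tag{4.1}$$

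$$\varrho_k\ge1-\frac{q^k}{2\gamma^2\kappa}\qquad\text{if }0<\tau<\tfrac12. \tag{4.2}$$

*If $\tau<1/2$, $(k+2/\gamma)\omega\le\pi/2$, and the runs satisfy $\Theta(x_j)\le\Theta(x_0)$ for $j\le k$, then*

$$\varrho_k\ge\cos\big((k+2/\gamma)\omega\big). \tag{4.3}$$

The second statement shows that the convergence can be Q-quadratic after the delay.

**Theorem 4.3.** *Let Assumptions (A) hold and let $\tau<1\le\kappa$. Let $r$ be the integer part of an upper bound in Theorem 4.1(2), (3) or (4) for the given value of $\tau$, with $r=2$ allowed when $\tau=0$. There are bounds $\delta,\beta$ and a constant $C$ such that from every $x_0\ne x^*$ near $x^*$ there is a run with unit steps that converges to $x^*$ and satisfies*

$$\|e_r\|\le C\|e_0\|^2,\qquad 0<\|e_{k+1}\|\le C\|e_k\|^2\quad(k\ge r-1).$$

*If $h$ and all $g_i$ are affine and $r$ comes from (2) or (4), the runs can also be chosen so that $\Theta(x_{k+1})\le\Theta(x_k)-\|d_k\|^2/C$ for all $k$.*

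**Remark 4.1.** By (3.1) and (3.2), a unit step satisfies $P(B_k-W)d_k=-PMe_{k+1}+O(\|e_k\|^2)$. The runs in Theorem 4.3 therefore satisfy (1.3), the hypothesis of [14]. Their matrices are built from $x^*$ and the data at $x^*$. They prove that the lower bounds are sharp and are not proposed as a practical method.

**Remark 4.2.** If $\kappa<1$, then $\Gamma(v,0)=-v^\top Wv<0$ on $T\setminus\{0\}$, and one step suffices. This is the classical situation. If $\kappa>1$, then for every fixed $B\succ0$ the restriction of $E(B)$ to $T$ has an eigenvalue at least $1-1/\kappa$. Thus $\kappa$ also measures how slow the method is with a constant matrix.

**Example 4.1.** For $0<\tau<1\le\kappa$, consider

$$\min_{x\in\mathbb R^3}\ -x_3+\tfrac12\Big(\frac1\kappa-1\Big)x_1^2+\tfrac12\Big(\frac1\tau-1\Big)x_2^2\quad\text{s.t. }\varphi((1;x))\ge0.$$

At $x^*=(0,0,1)^\top$ we have $\mu^*=(1;-x^*)$, $T=\mathbb R^2\times\{0\}$, $\Sigma=\operatorname{diag}(1,1,0)$ and $M=\operatorname{diag}(1/\kappa,1/\tau,0)$. Assumptions (A) hold, and (2.2) returns the given $\kappa$ and $\tau$.

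Take $\kappa=10^4$. For $\tau=3/4$, both delays lie between $19999$ and $20007$. For $\tau=1/4$, we have $8\le N\le12$, whereas $154\le N_\Theta\le159$.

The proofs rest on two lemmas. Call $v_0,\dots,v_k\in T$ a *chain of length* $k$ if, for each $j<k$, either $\Gamma(v_j,v_{j+1})<0$ or $v_{j+1}=v_j$.

**Lemma 4.1.** *Let $\kappa\ge1$, let $v_0=\hat v,v_1,\dots,v_k$ be a chain, and put $a_j=\langle v_j,\hat v\rangle$.*

(1) *If $\tau\ge1/2$, then $a_k\ge(2\kappa-1-k)/(2\kappa-1+k)$.*

(2) *If $0<\tau<1/2$ and $q^k\le2\gamma^2\kappa$, then $|a_k-1|\le q^k/(2\gamma^2\kappa)$.*

(3) *If $\tau<1/2$, $(k+2/\gamma)\omega\le\pi/2$, and $|v_j|\le1$ for all $j$, then $a_k\ge\cos((k+2/\gamma)\omega)$.*

*Proof.* The case $k=0$ is clear, so let $k\ge1$. Write $v_j=a_j\hat v+z_j$ with $\langle z_j,\hat v\rangle=0$. Put $\Delta a_j=a_{j+1}-a_j$ and $\Delta z_j=z_{j+1}-z_j$. Since $\hat v$ is an eigenvector, $\Gamma(v_j,v_{j+1})\le0$ implies

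$$\kappa(\Delta a_j)^2+a_j\Delta a_j+\tau|\Delta z_j|^2+\langle z_j,\Delta z_j\rangle\le0. \tag{4.4}$$

Equivalently,

$$(2\kappa-1)(\Delta a_j)^2\le|v_j|^2-|v_{j+1}|^2+(1-2\tau)|\Delta z_j|^2. \tag{4.5}$$

(1) The last term of (4.5) is nonpositive. Summation and the Cauchy–Schwarz inequality give

$$(2\kappa-1)(1-a_k)^2\le k(1-|v_k|^2)\le k(1-a_k^2).$$

Either $a_k=1$, or $a_k<1$ and division by $1-a_k$ gives the claim.

(2) Completing the squares in (4.4), we get

$$\kappa\Big(\Delta a_j+\frac{a_j}{2\kappa}\Big)^2+\tau\Big|\Delta z_j+\frac{z_j}{2\tau}\Big|^2\le\frac{a_j^2}{4\kappa}+\frac{|z_j|^2}{4\tau}.$$

Put $Y_j=|z_j|/(2\sqrt{\kappa\tau})$. Bounding each term on the left separately and using $1/(2\tau)>1$, we obtain

$$|\Delta a_j|\le\frac{|a_j|}\kappa+Y_j,\qquad Y_{j+1}\le qY_j+\frac{|a_j|}{4\kappa\tau},\qquad Y_0=0.$$

By induction on $k$ we may assume that $|a_j|\le2$ for $j<k$. Since $\tau(q-1)=\gamma$, it follows that $Y_j\le q^j/(2\kappa\gamma)$ for $j<k$. Using $k\le q^k/(q-1)$, we conclude that

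$$|a_k-1|\le\frac{2k}\kappa+\frac{q^k}{2\kappa\gamma(q-1)}\le\tau(4\gamma+1)\frac{q^k}{2\gamma^2\kappa}.$$

Finally, $\tau(4\gamma+1)=\tau(5-8\tau)\le25/32$.

(3) This follows from a weighted sum of the inequalities (4.5). The details are in the appendix. □

**Lemma 4.2.** *Let $\tau<1\le\kappa$. Every $v\in T\setminus\{0\}$ can be joined to $0$ by a chain that has $\Gamma<0$ at every step and has the following additional property.*

(1) *In all cases, it can be chosen with strictly decreasing $|v_j|$ and length at most $2\kappa+\frac12\ln\kappa+3$.*

(2) *If $\tau<1/2$, it can be chosen with strictly decreasing $|v_j|$ and length at most $\pi/(2\omega)+2$.*

(3) *If $0<\tau<1/2$, it can be chosen with length at most $\ln(3\kappa)/\ln q+3$. If $\tau=0$, it can be chosen with length at most $2$.*

*Proof.* A nonzero multiple $yu$ reaches $0$ in one step, because $\Gamma(yu,0)=(\tau-1)y^2<0$. Otherwise write $v=a\tilde v+yu$, where $|\tilde v|=1$, $\langle\tilde v,u\rangle=0$ and $a>0$. Changing the sign of $u$ if necessary, we may assume that $y\ge0$.

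All chains will lie in the plane of $\tilde v$ and $u$, with coordinates $(a,y)$. Since $u$ is an eigenvector and $\tilde v^\top\Sigma\tilde v\le\kappa$, a step from $v=(a,y)$ to $v'=(a',y')$ satisfies

$$\Gamma(v,v')\le\Gamma_0:=\kappa(a'-a)^2+a(a'-a)+\tau(y'-y)^2+y(y'-y). \tag{4.6}$$

(1) Since $\tau<1$,

$$\Gamma_0\le\Gamma_1:=(\kappa-1)(a'-a)^2+\langle v',v'-v\rangle.$$

The inequality $\Gamma_1<0$ also implies $|v'|<|v|$. We proceed in three stages.

First, if $y/a<1/(2\sqrt\kappa)$, take

$$a'=\Big(1-\frac1{2\kappa}\Big)a,\qquad y'=\frac{a'}{2\sqrt\kappa}. \tag{4.7}$$

Then $\Gamma_1=-a^2/(4\kappa)+y'(y'-y)<0$. So after at most one step, $y/a\ge1/(2\sqrt\kappa)$.

Second, we move along the circle through $0$ and the current point whose center is on the $a$-axis. Write

$$v=R\cos\theta\,(\cos\theta,\sin\theta),\qquad v'=R\cos\theta'\,(\cos\theta',\sin\theta'),\qquad0<\theta<\theta'<\pi/2,$$

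and put

$$H=\sin^2\theta'-\sin^2\theta=\sin(\theta'+\theta)\sin(\theta'-\theta),\qquad Z=\frac{\sin(\theta'-\theta)}{\sin(\theta'+\theta)}\in(0,1).$$

Then $a'-a=-RH$, $|v'|^2-|v|^2=-R^2H$ and $|v'-v|^2=R^2HZ$. Hence

$$2\Gamma_1=R^2H\big(2(\kappa-1)H+Z-1\big).$$

Now $Z<\operatorname{artanh}Z=\frac12\ln(\tan\theta'/\tan\theta)$. Therefore $\Gamma_1<0$ whenever $V(\theta')-V(\theta)\le1$, where

$$V(\theta)=2(\kappa-1)\sin^2\theta+\tfrac12\ln\tan\theta.$$

Consequently we reach $y/a\ge2\sqrt\kappa$ in at most $\lceil2(\kappa-1)+\frac12\ln(4\kappa)\rceil$ steps.

Third, the step to $(0,y/2)$ has $\Gamma_1=(\kappa-1)a^2-y^2/4<0$, and one more step leads to $0$. The total length is at most $2\kappa+2+\frac12\ln(4\kappa)<2\kappa+\frac12\ln\kappa+3$.

(2) We reverse the sign of $y$ at each step. Let

$$v=R(\cos\theta,\pm\sin\theta),\qquad v'=R(\cos\theta',\mp\sin\theta'),\qquad0\le\theta<\theta'\le\pi/2.$$

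Since $2\Gamma_0=|v'|^2-|v|^2+(2\kappa-1)(a'-a)^2-\gamma(y'-y)^2$, we have

$$2\Gamma_0=4R^2\sin^2\frac{\theta+\theta'}2\Big((2\kappa-1)\sin^2\frac{\theta'-\theta}2-\gamma\cos^2\frac{\theta'-\theta}2\Big).$$

This is negative when $\theta'-\theta<\omega$. It remains negative when $v'$ is shortened slightly, which makes the norm decrease strictly. Thus $\theta=\pi/2$ is reached in at most $\lfloor\pi/(2\omega)\rfloor+1$ steps, and one more step leads to $0$.

(3) If $y^2\ge2\kappa a^2$, the step to $0$ has $\Gamma_0=(\kappa-1)a^2-(1-\tau)y^2<0$. It suffices to reach this region.

If $\tau=0$, the step to $((1-1/(2\kappa))a,-\sqrt{2\kappa}\,a)$ does so and has $\Gamma_0<0$.

If $\tau>0$, use (4.7) if necessary to obtain $y/a\ge1/(2\sqrt\kappa)$. For $1<q'<q$, the step $(a,y)\to(a,-q'y)$ has

$$\Gamma_0=y^2(1+q')\big(\tau(1+q')-1\big)<0.$$

Let $j=\lceil\ln(3\kappa)/\ln q\rceil$, and choose $q'$ so that $(q')^j\ge2\sqrt2\,\kappa$. After $j$ such steps, $y^2\ge2\kappa a^2$. The total length is at most $j+2$. □

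We can now prove the three theorems.

*Proof of Theorem 4.2.* By Theorem 3.1(1), $e_j=O(\|e_0\|)$ for $j\le k$. Pass to a subsequence along which $|e_k|/|e_0|\to\varrho_k$, the matrices $B_j$ and step sizes $\alpha_j$ converge for $j<k$, and $e_j/|e_0|\to v_j$ for $j\le k$. By Theorem 3.1(1) and (2), $v_0=\hat v,\dots,v_k$ is a chain, and $\varrho_k=|v_k|\ge a_k$.

We have $\Gamma(v,0)=v^\top\Sigma v-|v|^2$. This is nonnegative for $v=\hat v$, and for all $v\in T$ if $\tau\ge1$. Hence $v_1\ne0$, and $v_k\neq0$ if $\tau\ge1$.

Estimates (4.1) and (4.2) follow from Lemma 4.1(1) and (2), since (4.2) is trivial when $q^k>2\gamma^2\kappa$.

Suppose finally that $\Theta(x_j)\le\Theta(x_0)$ for $j\le k$. Since $c(x_0)=0$ and $\chi\ge0$, Proposition 2.1 gives

$$e_j^\top Me_j\le e_0^\top Me_0+O(\|e_0\|^3).$$

Therefore $|v_j|\le1$, and Lemma 4.1(3) gives (4.3). □

*Proof of Theorem 4.3.* Fix $v\in\mathbb R^n$ with $\|v\|=1$. It suffices to treat starting points for which $e_0/\|e_0\|$ is near $v$, because finitely many such neighborhoods cover the unit sphere.

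If $v\in T$, take the appropriate chain $v=v_0,\dots,v_m=0$ from Lemma 4.2, so that $m\le r$. If $v\notin T$, take $m=1$, $v_0=v$ and $v_1=0$. Theorem 3.1(3) applies to each pair $(v_j,v_{j+1})$ and to the pair $(u,0)$. Denote the resulting families by $B^j$ and $B^u$. After shrinking their domains, all their values lie between $\delta I$ and $\beta I$ for some $0<\delta\le\beta$.

Put $s=\|e_0\|$, and let $\Lambda$ be a large constant to be chosen. Define $s_m=\Lambda s^2$ and $s_{k+1}=\Lambda s_k^2$ for $k\ge m$. We take unit steps with

$$B_k=\begin{cases}B^k(e_k/s,\ v_{k+1}),&k<m-1,\\ B^{m-1}(e_k/s,\ \Lambda su),&k=m-1,\\ B^u(e_k/s_k,\ \Lambda s_ku),&k\ge m.\end{cases}$$

As long as the arguments lie in the domains, (3.2) gives

$$e_k=sv_k+O(s^2)\quad(1\le k<m),\qquad\|e_k/s_k-u\|\le C_1/\Lambda\quad(k\ge m), \tag{4.8}$$

where $C_1$ does not depend on $\Lambda$.

Choose $\Lambda$ so large that $C_1/\Lambda\le\|u\|/2$ and the closed ball of this radius around $u$, paired with all sufficiently small second arguments, lies in the domain of $B^u$. Then let $s$ be small. By induction, all arguments lie in the domains, (4.8) holds for all $k$, and $s_k\to0$. The norm $\|e_k\|$ is comparable with $s$ for $k<m$ and with $s_k$ for $k\ge m$. This proves the error estimates.

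Now let $h$ and all $g_i$ be affine, and use a chain with strictly decreasing norms. By Theorem 3.1(1), $c(x_k)=0$ for $k\ge1$. Hence (2.3) and (4.8) give

$$\Theta(x_k)-f(x^*)=\tfrac12s^2|v_k|^2+O(s^3),\qquad1\le k\le m.$$

If $v\in T$, then (2.3) also gives $\Theta(x_0)-f(x^*)\ge\frac14s^2(|v_0|^2+|v_1|^2)$ for $e_0/s$ near $v$ and small $s$. If $v\notin T$, then $\Theta(x_0)-f(x^*)$ is at least a positive multiple of $s$. So each of the first $m$ steps lowers $\Theta$ by at least a positive multiple of $s^2$, while $\|d_k\|=O(s)$.

For $k\ge m$, the equation $c(x_k)=0$ implies $(I-P)e_k=O(\|e_k\|^2)$. By (2.3) and (A4), $\Theta(x_k)-f(x^*)$ is then comparable with $\|e_k\|^2$. Since $\|e_{k+1}\|=O(\|e_k\|^2)$, the descent estimate holds for these steps too. □

*Proof of Theorem 4.1.* By (A2), the set $\{c=0\}$ is a manifold near $x^*$ with tangent space $T$. So the starting points required in Theorem 4.2 exist. An index $k$ with the property that defines $N$ or $N_\Theta$ yields runs with $\varrho_k=0$. Theorem 4.2 therefore gives statement (1), the bound $N\ge2$, and all the other lower bounds. The upper bounds follow from Theorem 4.3. □

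## 5. FINAL REMARKS

The superlinear convergence theorem of [14] cannot be improved to convergence that is fast from the first step unless $W$ is positive definite on $T$. For $\tau<1\le\kappa$, the unavoidable delay is given by Theorem 4.1, and it does not shrink as the starting point approaches the solution.

The threshold $\tau=1/2$ has a simple meaning. Above it, (4.5) shows that the total quadratic error pays for every move along $\hat v$. Below it, a step can overshoot along $u$, and the overshoot can either amplify the error or rotate it. A line search forbids amplification beyond the initial level, and the best remaining strategy is a quarter turn in steps of angle $\omega$. This count resembles the one in Grover's search algorithm [8].

We have not bounded $N_\Theta$ from above for nonlinear constraint functions, where the Maratos effect may add a further delay. We also do not know whether the term $\frac12\ln\kappa$ in Theorem 4.1(2) is needed.

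## 6. APPENDIX: THE PROOF DETAILS IN LEMMA 4.1(3)

Here $0<\gamma\le1$. Put $D_j=1-|v_j|^2$, so that $D_0=0$ and $0\le D_j\le1-a_j^2$. We have

$$|\Delta z_j|^2\le2|z_j|^2+2|z_{j+1}|^2\le4-2D_j-2D_{j+1}-(a_j+a_{j+1})^2.$$

Insert this into (4.5) and use $(2\kappa-1)/\gamma=\cot^2(\omega/2)$. We get

$$\cot^2\frac\omega2\,(a_j-a_{j+1})^2+(a_j+a_{j+1})^2\le4+\frac{X_j}\gamma, \tag{6.1}$$

where $X_j=(1-2\gamma)D_{j+1}-(1+2\gamma)D_j$.

Let $t_j=(j+1/\gamma)\omega$. Then $t_0\ge\omega$, and the hypothesis says that $t_k+t_0\le\pi/2$. For any angle $t$, the Cauchy–Schwarz inequality, (6.1) and $\sqrt{4+x}\le2+x/4$ give

$$\cot\frac\omega2\,(a_j-a_{j+1})\sin t+(a_j+a_{j+1})\cos t\le2+\frac{X_j}{4\gamma}.$$

Take $t=t_j+\omega/2$ and multiply by $\sin(\omega/2)$:

$$a_j\sin t_{j+1}-a_{j+1}\sin t_j\le\Big(2+\frac{X_j}{4\gamma}\Big)\sin\frac\omega2. \tag{6.2}$$

We multiply (6.2) by

$$\ell_j=\frac1{\sin t_j\sin t_{j+1}}=\frac{\cot t_j-\cot t_{j+1}}{\sin\omega}$$

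and sum over $j<k$. Since $(\sin t)/t$ is decreasing,

$$\frac{\ell_{j-1}}{\ell_j}=\frac{\sin t_{j+1}}{\sin t_{j-1}}\le\frac{t_{j+1}}{t_{j-1}}\le1+2\gamma,\qquad1\le j<k.$$

The coefficients of $D_1,\dots,D_{k-1}$ in $\sum_{j<k}\ell_jX_j$ are therefore nonpositive, and this sum is at most $\ell_{k-1}D_k$. Using $\sin(\omega/2)/(4\gamma)\le t_0/8$, we obtain

$$\frac1{\sin t_0}-\frac{a_k}{\sin t_k}\le\frac{\cot t_0-\cot t_k}{\cos(\omega/2)}+\frac{t_0}8\,\ell_{k-1}D_k.$$

Since $\cos t_0\le\cos(\omega/2)$ and $\cot t_k\ge0$, it follows that

$$F(a_k)\ge\cos t_k,\qquad\text{where }F(a)=a+\frac{t_0}{8\sin t_{k-1}}(1-a^2). \tag{6.3}$$

We have $t_0/(8\sin t_{k-1})\le\pi/16<1/2$, so $F$ is strictly increasing on $[-1,1]$. Moreover, $\sin(t_k+t_0)\le2\sin t_k$ and $\sin t_k\le2\sin t_{k-1}$. Hence

$$\frac{t_0\sin^2(t_k+t_0)}{8\sin t_{k-1}}\le t_0\sin t_k\le\cos t_k-\cos(t_k+t_0).$$

This says that $F(\cos(t_k+t_0))\le\cos t_k$. By (6.3),

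$$a_k\ge\cos(t_k+t_0)=\cos\big((k+2/\gamma)\omega\big).\qquad\square$$
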